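# The Exact Number of Prescheduled Batches That Thompson Sampling Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many batches of feedback Thompson sampling needs when the batch end points are fixed in advance and the algorithm is left unchanged. In Gaussian bandits with any number of arms, the answer is $(2+o(1))\log T/\log\log T$ if the expected regret is to meet the Lai–Robbins bound. It is $(1+o(1))\log T/\log\log T$ if the same limit is to hold almost surely. Both counts are attained by explicit schedules that depend on neither the horizon nor the instance. Conversely, a schedule with a smaller leading constant fails on every instance, and does not even keep the regret of order $\log T$. Earlier guarantees for the unmodified algorithm required either $\omega(\log T)$ batches or batch sizes chosen from the data.

## I. INTRODUCTION

In many sequential experiments the outcomes are collected only at a few review times, and the rule for selecting actions cannot change in between. The review times often have to be announced before any data exist. The designer then has two things to choose: a learning algorithm, and a schedule on which it receives feedback.

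Perchet et al. [1] formalized this situation as the batched bandit problem. Gao et al. [2] treated any number of arms and showed that an optimal regret guarantee, uniform in the gaps, requires $\Omega(\log T/\log\log T)$ batches. On a fixed instance far fewer suffice: Jin et al. [3] attain the Lai–Robbins bound [4] with slightly more than $\log\log T$ batches. Qiao and Wu [5] study schedules imposed by an adversary. All these works use algorithms designed for batching.

Thompson sampling [6] meets the Lai–Robbins bound under immediate feedback [7], [8]. Kalkanlı and Özgür [9] asked how much of that feedback it can do without. They proved that its regret keeps its almost sure limit if the batch end points satisfy $T_{j+1}-T_j\le T_j^{1-c}$ eventually, a regime they describe as $\omega(\log T)$ batches. With batch sizes chosen adaptively, they reduced the count to $O(\log T)$. Other adaptive rules give logarithmic expected regret with $O(\log T)$ batches [10], or with $O(\log\log T)$ batches on average [11]. Karpov and Zhang [12] use $\log T$ batches for two arms, with a known horizon, an inflated posterior and arm elimination. None of these results says how sparse a schedule fixed in advance can be for the unmodified algorithm.

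We settle this question for Gaussian rewards, including the leading constant. Subexponential batch growth turns out to be unnecessary. A fixed schedule with about $2\log T/\log\log T$ batches achieves the Lai–Robbins bound, both in expectation and almost surely. Half as many batches suffice for the almost sure limit alone, and neither count can be improved. Our schedules are not monotone: occasionally they contain one very long batch, surrounded by short ones.

## II. PRELIMINARIES

### A. Batched Multi-Armed Bandit

There are $I\ge2$ arms. The $k$th pull of arm $l$ returns $Y_{l,k}\sim\mathcal N(\mu_l,1)$, and all rewards are independent. An *instance* is a vector of means with $\Delta_l=\mu_1-\mu_l>0$ for $l\ge2$.

A *schedule* is a deterministic sequence of integers $0=T_0<T_1<\cdots$. Batch $j$ consists of the rounds in $(T_j,T_{j+1}]$ and has length $\ell_j=T_{j+1}-T_j$. Its rewards are revealed when it ends. The number of completed batches at time $T$ is $B(T)=\max\{j:T_j\le T\}$.

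With $N_l(T)$ the number of pulls of arm $l$ up to time $T$, the regret is
$$R(T)=\sum_{l=2}^I\Delta_lN_l(T).$$
The realized regret used in [9] has the same mean, and its ratio to $R(T)$ tends to 1 almost surely. The Lai–Robbins constant of this model is $\sum_{l\ge2}2/\Delta_l$.

### B. Thompson Sampling

We use the algorithm of [9], with standard normal priors. In round $t$ of batch $j$, it plays the arm maximizing
$$\theta_l(t)=\hat\mu_l(T_j)+\frac{Z_l(t)}{\sqrt{1+N_l(T_j)}},\qquad \hat\mu_l(T_j)=\frac{\sum_{k\le N_l(T_j)}Y_{l,k}}{1+N_l(T_j)},$$
where the $Z_l(t)$ are independent standard normal variables.

Let $Q$ be the standard normal tail function, and define
$$G_{l,m}=\mu_1+\sum_{k\le m}(\mu_1-Y_{l,k}),\qquad q(m,g)=Q\Big(\frac g{\sqrt{m+1}}\Big),\qquad W(m,g)=-\log q(m,g).$$
The walk $G_{l,m}$ has $\mathcal N(\mu_1-\mu_l,1)$ steps. After $m$ observations, the sample of arm $l$ exceeds $\mu_1$ with probability $q(m,G_{l,m})$.

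Throughout the proofs we fix a suboptimal arm $i$ and write $\Delta=\Delta_i$, $G_m=G_{i,m}$ and $W_m=W(m,G_m)$. We also put
$$M_j=N_i(T_j),\qquad K_j=M_{j+1}-M_j,\qquad w_j=W_{M_j},\qquad \lambda_j=\ell_je^{-w_j}.$$
Given the past, $K_j$ is binomial with parameters $\ell_j$ and $p_j$, where $p_j$ is the selection probability of arm $i$. We will see that $\lambda_j$ approximates its mean. We call $(M_j,G_{M_j})$ the *state* at time $T_j$, and we call batch $j$ a *visit* if $K_j\ge1$.

## III. MAIN RESULTS

### A. A Lower Bound for Fixed Batch Structures

**Theorem 1.** *Fix any instance and any schedule, and let*
$$\kappa_*=\liminf_{T\to\infty}\frac{B(T)\log\log T}{\log T}.$$

*(a) If $\kappa_*<1$, then $R(T)/\log T$ is not bounded in probability. In particular, it has no finite almost sure limit.*

*(b) If $\kappa_*<2$, then $\limsup_{T\to\infty}\mathbb E[R(T)]/\log T=\infty$.*

The order $\log T/\log\log T$ also appears in [2], but for a different reason. The hard instances there vary with $T$. Theorem 1 concerns each single instance, where the algorithm of [3] needs exponentially fewer batches. The obstruction is therefore specific to Thompson sampling.

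### B. Staircase Schedules

Say that batch $j$ has *relative size* $\rho$ if $\ell_j=\lceil\rho T_j\rceil$. For $\kappa\in\{1,2\}$, the schedule $\mathcal S_\kappa$ starts with $T_1=16$ and then proceeds in cycles. For a cycle beginning at time $t$, set
$$u=\log t,\qquad x=e^{(\log u)^{1/2}},\qquad D=(\log u)^{1/10},\qquad s=\lceil(\log u)^{3/10}\rceil .$$
The cycle consists of the following batches, in order:

1. $\lceil\log u\rceil$ *plain* batches of relative size $(u/x^3)^{1/\kappa}$;
2. a *staircase* of batches with relative sizes $1,e^{-D},e^{-2D},\dots,e^{-sD}$;
3. one *long* batch of relative size $u/x$;
4. one *short* batch of relative size $1/x$.

A cycle has $(1+o(1))\log u$ batches and increases $\log T$ by $(1+o(1))(\log u)^2/\kappa$. Hence
$$B(T)=(\kappa+o(1))\frac{\log T}{\log\log T}.$$

**Theorem 2.** *On every instance, Thompson sampling run on $\mathcal S_1$ or $\mathcal S_2$ satisfies*
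$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{l=2}^I\frac2{\Delta_l}\quad\text{almost surely}.$$
*On $\mathcal S_2$ it also satisfies*
$$\lim_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}=\sum_{l=2}^I\frac2{\Delta_l}.$$

Together, the two theorems show that the constants 1 and 2 are exact. Unlike the almost sure results of [9], which need only finite variance, they use Gaussian rewards. They are also purely asymptotic: the schedules are not tuned for practical horizons.

## IV. PROOF OF THEOREM 2

The proof rests on three facts about $\mathcal S_\kappa$. The first two are proved in Appendix C and the third in Appendix E.

(i) For each $\epsilon>0$, the variable $\Xi=\sum_{j\ge1}K_j\mathbf 1\{w_j\ge(1+\epsilon)\log T_j\}$ has finite mean.

(ii) Almost surely, $\max_{m\le M_j}W_m\ge(1-o(1))\log T_j$.

(iii) **Proposition 3.** *Let $K^*(T)=\max\{K_j:T_j<T\}$. Then $K^*(T)=O(\log T/\log\log T)$ almost surely. If $\kappa=2$, then also $\mathbb E[K^*(T)]=O(\log T/\log\log T)$.*

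We first describe the idea of Proposition 3, writing $n$ for $\log T$. Arm $i$ is next pulled around time $e^{w_j}$, and $k$ pulls raise $w_j$ by about $k\Delta^2/2$. A long batch can supply about $n/x$ pulls, which removes the arm from play for many cycles. As a result, only about $x$ batches are visits.

At a visit, lucky rewards multiply the selection probability by $y$ with probability at most about $1/y$. Plain batches are small enough to tolerate $x$ such trials. The long batch is not, so the staircase retests the arm just before it.

In expectation, these rare events offset the typical decrease of the selection probability, unless the batch has more than about $n$ pulls. Mean pull counts are therefore governed by the product of two consecutive growth ratios. This product must stay below $n$, which explains the constant 2.

We now prove the theorem. Let $\sigma_T$ be the last $m$ with $W_m<(1+\epsilon)\log T$, or $0$ if there is none. We have $W_m/m\to\Delta^2/2$ almost surely, and downward deviations have probability exponentially small in $m$. Hence $\sigma_T/\log T\to2(1+\epsilon)/\Delta^2$ almost surely and in mean.

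Consider the last batch that starts before $T$ and is not counted in $\Xi$. It starts with $M_j\le\sigma_T$, so
$$N_i(T)\le\sigma_T+K^*(T)+\Xi .$$
Apply (i) and (iii), and let $\epsilon\downarrow0$. This gives $\limsup N_i(T)/\log T\le2/\Delta^2$ almost surely, and the same bound for the mean when $\kappa=2$.

Since $\log T_{j+1}/\log T_j\to1$, fact (ii) gives $\liminf N_i(T)/\log T\ge2/\Delta^2$ almost surely. Fatou's lemma gives the same bound for the mean. Summing over $i$ completes the proof. ∎

## APPENDIX

### A. OUTLINE

1. Section B collects conventions and elementary estimates.
2. Section C reduces the bandit to a process involving only arm $i$, and proves (i) and (ii).
3. Section D proves Theorem 1.
4. Section E proves Proposition 3.

Three ingredients come from earlier work. The exponential decay of the selection probability is central to [9], and its description by a random walk is used by Fan and Glynn [13]. The saturation argument in Lemma 4 adapts those of [7] and [14]. The last step of Section E uses mixtures of likelihood ratios, as in [15].

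### B. TECHNICAL TOOLS

*1) Conventions.* The parameter $n$ is large and $L=\log n$. We write $\mathbb P_\nu$ for the law obtained by replacing the gap of arm $i$ with $\nu$, so the true law is $\mathbb P_\Delta$. Put $\gamma=\min_{l\ge2}\Delta_l/16$. Unless stated otherwise, estimates hold under $\mathbb P_\nu$ for all $\nu\in[\gamma,L^2]$. Positive constants $c,C$ may depend on the instance and the schedule, but not on $n$ or $\nu$.

*2) Gaussian tail bounds.* Let $\varphi$ be the standard normal density. For $y>0$ we have $Q(y)\asymp e^{-y^2/2}/(1+y)$ and $y<\varphi(y)/Q(y)<y+1/y$. So, if $X=g/\sqrt{m+1}\ge1$,
$$\partial_gW=\frac g{m+1}\big(1+O(X^{-2})\big),\qquad \partial_mW=-\frac12\Big(\frac g{m+1}\Big)^2\big(1+O(X^{-2})\big).\tag{1}$$
For the driftless walk, $m\ge1$ and $y\ge|\mu_1|$,
$$\mathbb P_0\big(G_m\ge y\sqrt{m+1}\big)\le e^{-(y\sqrt{m+1}-|\mu_1|)^2/(2m)}\le Ce^{-y^2/2-y^2/(4m)}.\tag{2}$$

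*3) Regular states.* Call $(m,g)$ *regular* if $\nu^2m\ge n/L^2$ and $|g-\nu m|\le3L\sqrt m$. These conditions define a convex set, on which (1) gives
$$\partial_gW=\nu\big(1+O(L^2/\sqrt n)\big),\qquad\partial_mW=-\tfrac12\nu^2\big(1+O(L^2/\sqrt n)\big).\tag{3}$$

*4) Poisson bounds.* If $K$ is Poisson with mean $\lambda$, Bernstein's inequality gives $\mathbb P(|K-\lambda|>L\sqrt\lambda+L^2)\le2e^{-L^2/4}$. By Le Cam's inequality, the total variation distance between $\mathrm{Bin}(\ell,p)$ and $\mathrm{Poi}(\lambda)$ is at most $\ell p^2+|\ell p-\lambda|$.

### C. ACTION SELECTION UNDER A FIXED SCHEDULE

*1) A good event.* In the next lemma, $\Delta_i$ is read as $\nu$ and $N_l=N_l(T_j)$.

**Lemma 4.** *Let $T_j\le e^{4n}$. Suppose that $(0,T_j]$ contains $I$ disjoint runs of consecutive batches, each of length at least $\tau$, where $\log\tau\ge L^6$. Put $\zeta=(2\log\tau-120L)^{1/2}$. Let $\mathcal G_j$ be the event that*

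*(a) $N_1\ge n^{50}$ and $|\hat\mu_1(T_j)-\mu_1|\le n^{-24}$;*

*(b) each $l\ge2$ has $G_{l,m}\ge\zeta\sqrt{m+1}$ for some $m\le N_l$;*

*(c) each $l\ge2$ has $G_{l,N_l}\ge\Delta_l(N_l+1)/8$.*

*Then $\mathbb P(\mathcal G_j^c)\le Ce^{-\zeta^2/2-c\zeta}$. On $\mathcal G_j$, with $q_l=q(N_l,G_{l,N_l})\le1/2$,*
$$(1-n^{-21})\,e^{-w_j}\prod_{l\ne1,i}(1-q_l)-e^{-cn^2}\ \le\ p_j\ \le\ (1+n^{-21})\,e^{-w_j}+e^{-cn^2}.\tag{4}$$

*Proof.* Call an arm *saturated* once $n^{50}$ of its rewards have been revealed. Call round $t$ *lucky* for $l$ if $Z_l(t)>\zeta+1/n$. This has probability at least $n^{59}/\tau$. Outside an event of probability $e^{-cn^2}$, the following hold up to time $T_j$:

- Saturated suboptimal arms have $\theta_l(t)\le\mu_1-\gamma/2$.
- If arm 1 is saturated, then $|\hat\mu_1-\mu_1|\le n^{-24}$ and $|\theta_1(t)-\mu_1|\le2n^{-24}$.
- Each run contains at least $In^{51}$ lucky rounds for each arm.
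- $G_{l,m}\ge\zeta\sqrt{m+1}$ at $m=\lfloor n^2\rfloor$ for each $l\ge2$.

By (2), outside a further event of probability $Ce^{-\zeta^2/2-c\zeta}$, we have $G_{1,m}<\zeta\sqrt{m+1}+\gamma(m+1)/2$ for all $m$.

If (a) fails, arm 1 is unsaturated at $T_j$, and $\theta_1(t)>\mu_1-\gamma/2$ in its lucky rounds. If (b) fails for $l$, then $N_l<n^2$, and $\theta_l(t)>\mu_1+2n^{-24}$ in the lucky rounds of $l$. In either case, each such round plays an unsaturated arm. Each run therefore saturates a new arm. All $I$ arms are then saturated at $T_j$, a contradiction.

For (c), stop the walk of arm $l$ at the first index $\sigma$ with $G_{l,\sigma}<\Delta_l(\sigma+1)/8$ that comes at or after an index as in (b). At $\sigma$, the likelihood ratio with respect to the driftless walk is
$$e^{\Delta_l(G_{l,\sigma}-\mu_1)-\sigma\Delta_l^2/2}\le Ce^{-\gamma^2\sigma/8}.$$
Hence (2) gives
$$\mathbb P(\sigma<\infty)\le C\sum_{m\ge1}e^{-\gamma^2m/8-\zeta^2/2-\zeta^2/(4m)}\le Ce^{-\zeta^2/2-c\zeta}.$$

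On $\mathcal G_j$, we have $|\theta_1-\mu_1|\le2n^{-24}$ except with conditional probability $e^{-cn^2}$. Let $X=G_{M_j}/\sqrt{M_j+1}$. By (c), the probabilities that $\theta_i>\mu_1\pm2n^{-24}$ have the form $Q(X(1+O(n^{-24})))$. They equal $(1+O(n^{-22}))Q(X)$ if $X\le n$. Otherwise they and $Q(X)$ are at most $e^{-cn^2}$. Conditional independence of the samples now gives (4). ∎

*2) Proofs of (i) and (ii).* For $\mathcal S_\kappa$ and $n\le\log T_j\le3n$, take the last $I$ batches as the runs, with $\tau=T_jn^{-2I}$. Then $\zeta^2=2\log T_j-O(L)$ and
$$\mathbb P(\mathcal G_j^c)\le T_j^{-1}e^{-c\sqrt n}.\tag{5}$$
There are at most $n$ such indices $j$, and $\ell_j\le nT_j$. Summing over dyadic $n$, fact (i) follows from (4) and (5). Fact (ii) follows from (b) and the Borel–Cantelli lemma. ∎

*3) The Poisson chain.* Given a starting index $j_0$, the *Poisson chain* uses the same walk $G$ and agrees with the bandit up to time $T_{j_0}$. For $j\ge j_0$, it draws $K_j$ from $\mathrm{Poi}(\lambda_j)$ given the past, independently of the unused steps of the walk. We keep the notation $M_j,K_j,w_j,\lambda_j$ for this chain.

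**Lemma 5.** *Suppose that $\log T_{j+1}\le C\log T_j$ for all large $j$. Consider an initial segment of at most $n$ batches that ends by time $e^{4n}$. Let $j_0$ be the first index with $\log T_{j_0}\ge L^7$. The bandit and the Poisson chain can be coupled so that, with probability at least $1-n^{-15}$, the values $\min(K_j,n^2)$ agree throughout the segment.*

*Proof.* For $j\ge j_0$, the growth condition lets us apply Lemma 4 with $\tau=T_j^c$. All gaps are at most $L^2$. So (b) forces $N_l\ge c\zeta^2/L^4\ge L^2$ for each $l\ge2$, outside an event of probability $e^{-c\zeta^2}$. By (c), each $q_l$ is then at most $e^{-cL^2}$.

While the processes agree and $\lambda_j\le n^3$, inequality (4) and Le Cam's inequality let us match their next counts with error $O(n^{-18})$. If $\lambda_j>n^3$, both counts exceed $n^2$, except with probability $e^{-cn^2}$. Outside another event of that probability, $W_m\ge cn^2$ for all $m\ge n^2$. By (4), neither process then pulls the arm again, with the same order of error. A union bound finishes the proof. ∎

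*4) The typical event.* For the Poisson chain on such a segment, with any starting index $j_0$, let $\mathcal T$ be the event that the following hold, where $C_0$ is a large constant.

**(T1)** $|G_{m+k}-G_m-k\nu|\le L\sqrt k$ for all $m,k\le n^4$, and $W_m\ge10n$ for all $m\ge C_0n$.

**(T2)** For $j\ge j_0$, we have $|K_j-\lambda_j|\le L\sqrt{\lambda_j}+L^2$, and $K_j=0$ whenever $\lambda_j\le n^{-30}$. Over any run of these batches without a visit, $\sum\lambda_j\le L^3$.

Union bounds give $\mathbb P(\mathcal T^c)=O(n^{-29})$. On $\mathcal T$, any state with $n/L\le W_m<10n$ is regular, even with $2L$ in place of $3L$.

### D. PROOF OF THEOREM 1

Here $\nu=\Delta$. If either conclusion is false, then $R(T)/\log T$ is bounded in probability. We assume this throughout the section.

*1) Reduction to the Poisson chain.* For a large constant $y$, all posterior means stay in $[-y,y]$ forever with probability at least $0.9$. On that event $p_j\ge2^{-I}Q(2y\sqrt{M_j+1})$. So for some integer $C$ and all large $j$, we have $p_j\ge T_j^{-C}$ with probability at least $0.8$.

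If $T_{j+1}\ge2T_j^{C+1}$, then $N_i(2T_j^{C+1})\ge T_j/2$ with probability at least $1/2$. Our assumption allows this for only finitely many $j$. The growth condition of Lemma 5 therefore holds.

Take $\kappa=1$ for part (a) and $\kappa=2$ for part (b). For some $\eta>0$ there are arbitrarily large integers $T=e^n$ with $B(T)\le(\kappa-\eta)n/L$. Cut the current batch at $T$, which changes no action up to time $T$. Then $T=T_J$ with
$$J\le(\kappa-\eta)n/L+1,$$
and Lemma 5 applies.

*2) A hitting lemma.* We show that no schedule can steer the values $w_j$ around a large family of intervals.

**Lemma 6.** *Fix $\epsilon,c_0>0$. Suppose that some batches $b<J$ with $\log T_b\ge\epsilon n$ are assigned closed intervals $U_b\subset[\log T_b+\epsilon L,\ \log T_{b+1}]$ such that*
$$|U_b|\ge\epsilon L,\qquad \ell_be^{-\max U_b}\ge n^\epsilon|U_b|/2,\qquad\sum_b|U_b|\ge c_0n.$$
*Then, in the Poisson chain, $\sum_b\mathbb P(w_b\in U_b)\ge c_1$ for large $n$, where $c_1>0$ does not depend on $n$.*

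*Proof.* Constants may depend on $\epsilon$ and $c_0$. Define
$$H=\sum_{j\ge j_0}\mathbb P\Big(K_j\ge1,\ w_{j+1}\in\bigcup_{b>j}U_b\Big).$$
After a visit that ends in $U_b$, the probability of another pull before $T_b$ is at most $n^{-\epsilon}$. Splitting according to the last visit before $b$ gives $\sum_b\mathbb P(w_b\in U_b)\ge H/2$. It remains to bound $H$ from below.

*Step 1: the walk crosses most intervals.* Let $j_1$ be the first index with $\log T_{j_1}\ge\sqrt n$. For a large constant $C_1$, with probability at least $1/2$, the event $\mathcal T$ occurs together with the following:

- $M_{j_0}\le L^8$, $\ n^{1/3}\le M_{j_1}\le n^{2/3}$ and $M_J\le C_1n$;
- $|G_m-\Delta m|\le\Delta m/2$ for all $m\ge n^{1/3}$;
- $W_{m+k}-W_m\le C(k+\sqrt{kL})$ whenever $n/L\le m\le m+k\le C_1n$.

The first item follows from boundedness in probability, Lemma 4(b) and Lemma 5. The other two follow from Gaussian union bounds and (3).

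Work on this event. If $w_b\le\max U_b$, then $K_b\ge n^\epsilon|U_b|/4$. These intervals therefore have total length $O(n^{1-\epsilon})$.

For every other $b$, the sequence $(W_m)_{M_{j_1}\le m\le M_b}$ crosses the middle third $U_b^\circ$ of $U_b$. By the third item, it spends at least $c|U_b|$ indices there. Each such index equals $M_j+k$ with $j_1\le j<b$ and $1\le k\le K_j$.

Let $\pi_j(m,\cdot)$ be the density of $G_{M_j}$ on the event $\{M_j=m>M_{j_0}\}$. Write $\lambda=\ell_jq(m,g)$, and define
$$S_j=\{(m,g):n^{1/3}\le m\le C_1n,\ |g-\Delta m|\le\Delta m/2,\ \lambda\le2C_1n\},$$
$$\psi_j(m,g,k)=\mathbb P\Big(W_{m+k}\in\bigcup_{b>j}U_b^\circ,\ \ |G_{m+k}-\Delta(m+k)|\le\tfrac\Delta2(m+k)\ \Big|\ G_m=g\Big).$$
Taking expectations in the count above gives, for a constant $c_2>0$,
$$c_2n\le\sum_{j\ge j_1}\sum_m\int_{(m,g)\in S_j}\pi_j(m,g)\sum_{k\ge1}\mathbb P(\mathrm{Poi}(\lambda)\ge k)\,\psi_j(m,g,k)\,dg.\tag{6}$$

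We also need an upper bound. If $\lambda_j\le C'n$, then $\lambda_j$ is at most twice the conditional mean of $\min(K_j,2C'n)$. So for each constant $C'$,
$$\sum_{j\ge j_1}\mathbb E[\lambda_j;\ M_j\le C_1n,\ \lambda_j\le C'n]\le2(C_1+2C')n.\tag{7}$$

*Step 2: the state can be perturbed.* Fix a small $\delta>0$. By (1), near $S_j$ we have $\Delta/4\le\partial_gW\le3\Delta$ and $|\partial_mW|\le3\Delta^2$. Hence there is $A=A(\delta)$ such that, for $(m,g)\in S_j$, $d\in\{0,1\}$ and integers $k\ge1$ in $[\delta\lambda,2\lambda]$,
$$\int_{-A}^A\mathbb P\big(\mathrm{Poi}(\ell_jq(m+d,g+z))=k\big)\,dz\ \ge\ c\int_{k/2}^{2k}\frac{e^{-v}v^{k-1}}{k!}\,dv\ \ge\ \frac ck\ \ge\ \frac cn.\tag{8}$$

Let $\varphi_k$ be the $\mathcal N(0,k)$ density. Splitting according to the last visit $j'\in[j_0,j)$ gives
$$\pi_j(m,g)=\sum_{j'}\sum_{k\ge1}\mathbb E\big[\varphi_k(g-G_{m-k}-k\Delta);\ M_{j'}=m-k,\ K_{j'}=k\big]\,e^{-\Lambda},$$
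where $\Lambda=(T_j-T_{j'+1})q(m,g)$. For a large constant $A'$, split the restriction of $\pi_j$ to $S_j$ into three parts:

- $\pi^0$, where $\Lambda\le1$ and $|g-G_{m-k}-k\Delta|\le A'k$;
- $\pi^1$, where $\Lambda>1$;
- $\pi^2$, the remainder.

In $\pi^2$, move $g$ by 1 toward the mean of the Gaussian factor. That factor grows by at least $e^{A'-1/2}$, while $e^{-\Lambda}$ stays above a constant independent of $A'$. So, for $A'=A'(\delta)$ large enough,
$$\pi^2(m,g)\le\delta\big(\pi_j(m,g-1)+\pi_j(m,g+1)\big).\tag{9}$$

We claim that for $d\in\{0,1\}$ and every $f\ge0$,
$$\int\pi^d(m,g)\int_{-A}^Af(g+z)\,dz\,dg\le C_\delta\int\pi_j(m+d,g)f(g)\,dg.\tag{10}$$
For $d=0$, replacing $g$ by $g+z$ changes both factors by ratios bounded in terms of $\delta$.

For $d=1$, view the pulls as a point process with rate $e^{-w_j}$ during batch $j$. Insert one extra pull, with walk increment $z$, in the last $1/q(m,g)$ units of time before $T_j$. This window lies after $T_{j'+1}$ because $\Lambda>1$. The new paths end in the state $(m+1,g+z)$. Their weight, relative to the original path, is at least
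$$\varphi(z-\Delta)\exp\Big(-\frac{q(m+1,g+z)}{q(m,g)}\Big)dz\ge c_\delta\,dz.$$
This proves (10).

*Step 3: conclusion.* In (6), the terms with $k<\delta\lambda$ contribute at most $C\delta n$, by (7). The terms with $k>2\lambda$ contribute at most $2H$, because there $\mathbb P(\mathrm{Poi}(\lambda)\ge k)\le2\mathbb P(\mathrm{Poi}(\lambda)=k)$. Among the other terms, $\pi^2$ contributes at most $C\delta n$, by (9) and (7).

For $\pi^0$ and $\pi^1$, shifting the state by $(d,z)$ moves the later value of $W$ by $O(A+1)$. This is less than $\epsilon L/3$, so
$$\psi_j(m,g,k)\le\mathbb P\Big(W_{m+d+k}\in\bigcup_{b>j}U_b\ \Big|\ G_{m+d}=g+z\Big).$$
Bound $\mathbb P(\mathrm{Poi}(\lambda)\ge k)$ by $Cn$ times the left side of (8), and apply (10). These parts contribute at most $C_\delta nH$.

Altogether, $c_2n\le C\delta n+C_\delta nH$. Choosing $\delta$ small proves the lemma. ∎

*3) Proof of part (a).* Take $\epsilon$ small in terms of $\eta$ and the growth constant. Consider only batches with $\log T_j\ge\epsilon n$, and define $a_j$ by $T_{j+1}/T_j=n^{a_j}$. The growth condition gives
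$$\sum_ja_jL\ge(1-C\epsilon)n.\tag{11}$$
Say that $b$ has *type 1* if $a_b\ge1+3\epsilon$, and set
$$U_b=[\log T_b+\epsilon L,\ \log T_{b+1}-(1+\epsilon)L].$$
When $\kappa=1$, we have $\sum_b|U_b|\ge(1-C\epsilon)n-(1+3\epsilon)JL\ge c_0n$. So Lemma 6 applies.

On $\mathcal T$, the event $w_b\in U_b$ forces $K_b\ge n^{1+\epsilon}/4$. By (T1), it occurs for at most one $b$. Lemma 5 now gives $\mathbb P(N_i(T)\ge n^{1+\epsilon}/4)\ge c_1/2$ in the bandit. This contradicts boundedness in probability. ∎

*4) Proof of part (b).* Keep the type 1 intervals, and write $\alpha_b=\min(a_b,1/2)$. Say that $b<J-1$ has *type 2* if neither $b$ nor $b+1$ has type 1, and $\alpha_b+a_{b+1}\ge1+7\epsilon$. Then $\alpha_b>4\epsilon$, and we set
$$U_b=[\log T_{b+1}-(\alpha_b-\epsilon)L,\ \log T_{b+1}-(\alpha_b-2\epsilon)L].$$
These intervals satisfy the individual conditions of Lemma 6. We check the total length.

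Batches of either type, their successors and the first batch together contribute at most $C_\epsilon\sum_b|U_b|+2L$ to (11). Any remaining batch with $a_j\ge1/2+7\epsilon$ has $a_{j-1}<1/2$ and $a_{j-1}+a_j<1+7\epsilon$. The resulting pairs $(j-1,j)$ are disjoint. So the remaining batches contribute at most $(1/2+7\epsilon)JL$. Since $JL\le(2-\eta)n+L$, we get $\sum_b|U_b|\ge c_0n$.

Let $P_b$ be the probability that $w_b\in U_b$ in the Poisson chain. By Lemma 6, $\sum_bP_b\ge c_1$. We now return to the bandit. For $b$ of type 1, Lemma 5 gives
$$\mathbb E[K_b]\ge\tfrac14n^{1+\epsilon}(P_b-n^{-14}).$$

For $b$ of type 2, let $F_b$ be the event that
$$w_b\in U_b,\qquad |G_{M_b}-\Delta M_b|\le2L\sqrt{M_b},\qquad K_b\le2n^{1/2-\epsilon}.$$
Then $\mathbb P(F_b)\ge P_b-n^{-14}$. On $F_b$ we have $M_b\asymp n$ and $\ell_{b+1}e^{-w_b}\ge n^{1+5\epsilon}/2$.

Condition on the past and on $K_b=k$, and let $\xi\sim\mathcal N(k\Delta,k)$ be the increment of $G$ in batch $b$. If $|\xi|\le\sqrt k$, the new state is regular, and (3) gives $w_{b+1}-w_b=\Delta\xi-k\Delta^2/2+o(1)$. Moreover,
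$$\mathbb E\big[e^{-\Delta\xi+k\Delta^2/2};\ |\xi|\le\sqrt k\big]=\mathbb P\big(|\mathcal N(0,k)|\le\sqrt k\big)\ge2/3.$$
It follows that
$$\mathbb E\big[\lambda_{b+1};\ F_b,\ |\xi|\le\sqrt{K_b}\big]\ge\tfrac14n^{1+5\epsilon}\,\mathbb P(F_b).$$
On this event $\lambda_{b+1}\le e^{\sqrt n}$, whereas $\mathbb P(\mathcal G_{b+1}^c)\le e^{-cn}$. So (4) yields
$$\mathbb E[K_{b+1}]\ge cn^{1+5\epsilon}\,\mathbb P(F_b)-e^{-cn}.$$

Summing over both types gives $\mathbb E[N_i(T)]\ge cn^{1+\epsilon}$ for arbitrarily large $T=e^n$. ∎

### E. PROOF OF PROPOSITION 3

*1) Basic properties.* Let $\mathcal J=\{j:n\le\log T_j\le2n\}$, and put
$$x=e^{\sqrt L},\qquad\chi=e^{-L^{1/4}}.$$
The symbol $\Gamma$ denotes a quantity of the form $e^{C(\log L)^2}$, where $C$ may change.

For cycles with $n/3\le u\le4n$, the cycle's own value of $x$ is $(1+o(1))e^{\sqrt L}$. Also $D\sim L^{1/10}$, $s\sim L^{3/10}$ and $e^{sD}=x^{o(1)}$. Inspecting a cycle gives
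$$\frac{\ell_{j+1}}{\ell_j}\le nx^{-3/4}\ \text{ always},\qquad\frac{\ell_{j+1}}{\ell_j}\le nx^{-7/4}\ \text{ unless }j+1\text{ is long}.\tag{12}$$
When $\kappa=2$, we also have
$$\frac{\ell_{j+1}}{\ell_{j-1}}\le nx^{-7/4}\ \text{ unless }j+1\text{ is long}.\tag{13}$$
Indeed, this ratio is largest when $j$ is the long batch or the first plain batch, and there it is $nx^{-2+o(1)}$.

Through Lemma 9 we work with the Poisson chain, started at any $T_{j_0}\le e^{n/4}$. Removing an event of probability $e^{-cn^2}$ from $\mathcal T$, we may assume that the following also hold whenever $n/2\le\log T_j\le3n$.

**(T3)** $w_j\ge\log T_j-L^3$.

**(T4)** If $\lambda_j>L^3$, then $\lambda_{j+1}\le n^{-30}$.

To see this, note that (3) and (T1) give
$$W_{m+k}-W_m\ge k\nu^2/4-CL^2\tag{14}$$
when $(m,G_m)$ is regular and $m+k\le C_0n$.

Suppose $W_m\le\log T_j-2L$ for all $m\le M_j$. Then $M_j<C_0n$, although the means $\lambda_{j'}$ for $j_0\le j'<j$ sum to at least $n^2/2$. This has probability at most $e^{-cn^2}$. In the opposite case, (14) and (T1) give (T3).

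For (T4), we have $K_j\ge\lambda_j/2$. Either $w_{j+1}\ge10n$, or (14) gives $\lambda_{j+1}\le n\lambda_je^{-\gamma^2\lambda_j/8+CL^2}\le n^{-30}$.

On $\mathcal T$, every visit in this range starts from a state that satisfies (T3) and is regular with constant $2L$. Below we condition only on such states. Given $K_j=k$, write $\xi\sim\mathcal N(k\nu,k)$ for the increment of $G$. The new state is regular whenever $|\xi-k\nu|\le L\sqrt k$.

*2) Visits are rare.*

**Lemma 7.** *For $\nu\in[\gamma,L^2]$, the number $V_0$ of visits in $\mathcal J$ satisfies $\mathbb E_\nu[V_0]\le x\Gamma$.*

*Proof.* Call plain and long batches *big*. Each increases $\log T$ by at least $L/3$. Between consecutive big batches there are at most $s+1$ others, which together increase $\log T$ by at most 1. Let $b(j)$ be the first big batch after $j$. We compare $V_0$ with four other counts of visits in $\mathcal J$.

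Let $V_1$ count the visits satisfying
$$(T_{b(j)}-T_{j+1})e^{-w_{j+1}}\le L^3.\tag{15}$$
By (T2), the last visit with a given value of $b(j)$ satisfies (15). So $V_0\le L(V_1+1)$ on $\mathcal T$.

Let $V_2$ count the visits with $w_{j+1}\in\mathcal A_j$, where
$$\mathcal A_j=[3n,\infty)\cup\bigcup_{b>j\text{ big}}\big\{w:(T_b-T_{j+1})e^{-w}\le1,\ \ell_be^{-w}\ge L^7\big\}.$$
A point $w$ with $(T_{b(j)}-T_{j+1})e^{-w}\le1$ belongs to $\mathcal A_j$ unless it lies in a gap $(\log\ell_b-7\log L,\ \log T_{b'})$, where $b<b'$ are consecutive big batches. These gaps have length at most $8\log L$ and are at least $L/4$ apart.

Suppose that $\xi$ produces (15) and that $|\xi-k\nu|\le\sqrt k\log L$. By (3), at least one of the increments $\xi+4\nu^{-1}\log L$ and $\xi+13\nu^{-1}\log L$ produces a point of $\mathcal A_j$. Either shift reduces the Gaussian density by a factor of at most $\Gamma$. The excluded values of $\xi$ have probability at most $1/(2L)$. Therefore
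$$\mathbb E V_1\le\Gamma\,\mathbb EV_2+\mathbb EV_0/(2L)+o(1),$$
and so $\mathbb EV_0\le\Gamma(\mathbb EV_2+1)$.

Let $V_3$ count the visits with $K_j\ge L^7/2$. After a visit counted by $V_2$, with probability at least $1/4$, the next visit in $\mathcal J$ is counted by $V_3$ or does not exist. Thus $\mathbb EV_2\le4(\mathbb EV_3+1)$.

Finally, consider a visit with $k\ge L^7/2$. As $\xi$ ranges over $k\nu\pm\sqrt k$, the value $w_{j+1}$ sweeps an interval of length at least $L^3$. It does so with nearly constant slope, and the interval lies to the right of $\log T_{j+1}+1$. A cycle increases $\log T$ by at most $2L^2$. So, with probability at least $c/L^2$,
$$w_{j+1}\in[3n,\infty)\cup\bigcup_{b>j\text{ long}}[\log T_b,\ \log T_b+1].$$
Given this, with probability at least $1/4$, the next visit in $\mathcal J$ has at least $cn/x$ pulls or does not exist. If $V_4$ counts the visits of that size, then $\mathbb EV_3\le CL^2(\mathbb EV_4+1)$.

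On $\mathcal T$ there are no visits once $M_j\ge C_0n$, so $V_4\le Cx$. Combining these bounds proves the lemma. ∎

From now on take $j_0$ as in Lemma 5, and let $\nu\in[\gamma,L]$. Let $V$ count all visits with $T_j\le e^{2n}$. Lemma 7 applies at each scale $n'=n,n/2,\dots$ with $n'\ge x$, since $\nu\le L\le(\log n')^2$. At most $x$ batches precede these scales. Hence
$$\mathbb E_\nu[V]\le x\Gamma.\tag{16}$$

*3) The effect of the staircase.* Define
$$r_j=\ell_{j+1}/\ell_j,\qquad\beta_j=\mathbb E_\nu[\lambda_j;\ K_j\ge1,\ \lambda_j\le L^3].$$
By (16), the sum of $\beta_j$ over $T_j\le e^{2n}$ is at most $x\Gamma$.

**Lemma 8.** *Let $n/2\le\log T_j\le3n$ and $E_j=\mathcal T\cap\{K_j\ge1,\ \lambda_j\le L^3\}$. Then $\mathbb E_\nu[\lambda_{j+1};E_j]\le Cr_j\beta_j$. Moreover, for $f\ge0$,*
$$\mathbb E_\nu[\lambda_{j+1}f(\log\lambda_{j+1});E_j]\le Cr_j\beta_j\sup_{v_0\le\log(r_jL^3)}\int\frac{f(v)\,dv}{\sqrt{1+|v-v_0|}}.$$

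*Proof.* Condition on the past and on $K_j=k\le2L^3$, and put $\sigma=\nu\sqrt k\ge\gamma$. On $|\xi-k\nu|\le L\sqrt k$, equation (3) gives
$$y:=w_{j+1}-w_j=\nu\xi-k\nu^2/2+O(n^{-1/3}),$$
with slope $\nu(1+o(1))$ in $\xi$. On this range, the density of $y$ is thus at most $2\sigma^{-1}\varphi((y-\sigma^2/2)/\sigma)$. Now $\lambda_{j+1}=r_j\lambda_je^{-y}$, and
$$\frac{e^{-y}}\sigma\varphi\Big(\frac{y-\sigma^2/2}\sigma\Big)=\frac1\sigma\varphi\Big(\frac{y+\sigma^2/2}\sigma\Big).$$
The right side integrates to 1. It is also at most $C(1+|y|)^{-1/2}$, as one sees by treating $|y|\le\sigma^2$ and $|y|>\sigma^2$ separately. Both claims follow. ∎

**Lemma 9.** *For both schedules,*
$$\sum_{j\in\mathcal J}r_j\beta_j\le n\chi.\tag{17}$$
*If $\kappa=2$, then for any deterministic intervals $I_j\subset(3\log L,3L]$ of length at most $h$,*
$$\sum_{j\in\mathcal J}r_j\,\mathbb E_\nu[\lambda_j;\ \log\lambda_j\in I_j]\le hn\chi+n^{-20}.\tag{18}$$

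*Proof.* Let $j$ and $j+1$ belong to one staircase, so that $r_j\le3e^{-D}$. We have
$$\beta_{j+1}\le\mathbb E_\nu[\lambda_{j+1}\min(\lambda_{j+1},1);\ \lambda_{j+1}\le L^3].$$
By (T4), we may restrict to $\mathcal T\cap\{\lambda_j\le L^3\}$ at a cost of $n^{-20}$.

The case $K_j=0$ contributes at most $r_j^2\beta_j$, because $\lambda e^{-\lambda}\le1-e^{-\lambda}$. For $K_j\ge1$, apply Lemma 8 with $f(v)=\min(e^v,1)\mathbf 1\{v\le3\log L\}$. Here $v_0\le-3D/4$, so the integral is at most $e^{-D/2}+C(\log L)/\sqrt D=o(1)$. Thus
$$\beta_{j+1}\le e^{-1}r_j\beta_j+n^{-20}.$$

Let $a$ be the first batch of the staircase and $b$ the long batch that follows it. If $j$ is one of the last two batches of the staircase, iteration gives
$$\frac{\ell_b}{\ell_j}\beta_j\le C\frac nxe^{-s}\beta_a+n^{-18}.\tag{19}$$
Over the relevant cycles, these bounds sum to at most $n\Gamma e^{-L^{3/10}/2}=o(n\chi)$. By (12), the other terms of (17) sum to at most $nx^{-3/4}\Gamma=o(n\chi)$. This proves (17).

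For (18), we may restrict to $\mathcal T$. Then (T4) forces $\lambda_{j-1}\le L^3$. By Lemma 8, the case $K_{j-1}\ge1$ contributes at most
$$Ch\sum_{j\in\mathcal J}\frac{\ell_{j+1}}{\ell_{j-1}}\beta_{j-1}=o(hn\chi),$$
where we used (13) and (19).

If $K_{j-1}=0$, then $\lambda_j>L^3\ge\lambda_{j-1}$ forces $\ell_j>\ell_{j-1}$. So $j+1$ is not long, and (13) gives $r_j\lambda_j\le L^3nx^{-7/4}$. It therefore suffices to show
$$\sum_{j\in\mathcal J}\mathbb P_\nu(\log\lambda_j\in I_j,\ \mathcal T)\le ChL\,\mathbb E_\nu[V].\tag{20}$$

Let $F(w)=\sum_{j\in\mathcal J}\mathbf 1\{\log\ell_j-w\in I_j\}$. Only $O(L)$ terms are nonzero on a given unit interval, so $F$ has integral at most $ChL$ there.

Each state counted in (20) is regular and was produced by an earlier visit. At any visit, including one before $j_0$, the new value of $G$ is conditionally Gaussian with variance at least 1. By (3), on regular states the density of the new value of $W$ is bounded by a unimodal function with bounded height and bounded integral. The suprema of this function over consecutive unit intervals have a bounded sum. Each visit thus contributes at most $ChL$ in expectation, which proves (20). ∎

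*4) The almost sure bound.* Take $\nu=\Delta$. On $\mathcal T$, the event $K_{j+1}>2n/L$ implies $\lambda_{j+1}>n/L$. This forces $\lambda_j\le L^3$ by (T4), and then $K_j\ge1$ by (12). Markov's inequality, Lemma 8, (17) and Lemma 5 give, in the bandit,
$$\mathbb P\Big(\max_{j\in\mathcal J}K_{j+1}>2n/L\Big)\le CL\chi.$$
This is summable over dyadic $n$. The Borel–Cantelli lemma proves the first claim of Proposition 3.

*5) The bound in expectation.* Let $\kappa=2$, and work in the bandit. It suffices to prove that $\mathbb E[\max_{j\in\mathcal J}K_{j+1}]\le Cn/L$, and then sum over dyadic $n$.

By (5), batches for which $\mathcal G_j$ or $\mathcal G_{j+1}$ fails contribute $o(1)$. By (4) and binomial tail bounds, the remaining batches with $\lambda_{j+1}\le n/L$ have expected maximum at most $Cn/L$. Using (4) again, we only need
$$\sum_{j\in\mathcal J}\mathbb E[\lambda_{j+1};\ \mathcal G_j,\ \lambda_{j+1}>n/L]\le n/L.\tag{21}$$

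Three cases contribute $o(1)$ to this sum:

- If $K_j=0$, then $\lambda_{j+1}\le n\lambda_j$, and $\lambda_j\ge\sqrt x$ by (12). The conditional probability of $K_j=0$ is at most $2e^{-c\lambda_j}$.
- If $M_{j+1}\ge n^2$, we use $\sum_{m\ge n^2}\mathbb E[e^{-W_m}]\le e^{-cn^2}$.
- If $\lambda_j>n^3$, then $M_{j+1}<n^2$ has conditional probability at most $e^{-cn^3}$.

This leaves the event $E=\mathcal G_j\cap\{K_j\ge1,\ M_{j+1}<n^2,\ \lambda_j\le n^3\}$. Exponentially unlikely states still matter on $E$, so we change measure before applying Lemma 5. Write
$$k=K_j,\qquad\bar m=M_j+1,\qquad g=G_{M_j},\qquad\hat g=g/\bar m,\qquad d=g-\Delta\bar m.$$
On $E$ we have $\hat g\ge\Delta/8$. Averaging over the new rewards and completing squares gives
$$\frac{\mathbb E[\lambda_{j+1}\mid\text{past},K_j]}{r_j\lambda_j}=\frac{Q\big((g+k\Delta)/\sqrt{\bar m+2k}\big)}{Q(g/\sqrt{\bar m})}\le C(1+\hat g)\,e^{d^2/(2\bar m)}\,\omega,$$
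where
$$\omega=\exp\Big(-\frac{(d-k\Delta)^2}{2(\bar m+2k)}\Big).$$

On the $\sigma$-field generated by the past and $K_j$, for any real $\nu$,
$$\frac{d\mathbb P_\nu}{d\mathbb P_\Delta}=\exp\Big((\nu-\Delta)(g-\mu_1)-\tfrac12M_j(\nu^2-\Delta^2)\Big).$$
Consequently, whenever $|\nu-\hat g|\le\bar m^{-1/2}$,
$$e^{d^2/(2\bar m)}\le Ce^{-(\nu-\mu_1)^2/2}\,\frac{d\mathbb P_\nu}{d\mathbb P_\Delta}.$$
Averaging over these values of $\nu$ yields
$$\mathbb E[\lambda_{j+1};E]\le Cr_j\int_{\mathbb R}(2+|\nu|)e^{-(\nu-\mu_1)^2/2}\ \mathbb E_\nu\Big[\sqrt{\bar m}\,\lambda_j\,\omega;\ E,\ |\nu-\hat g|\le\bar m^{-1/2}\Big]d\nu.\tag{22}$$

On $E$ we have $\sqrt{\bar m}\le2n$ and $\lambda_j\le n^3$. So discarding $|\nu|>L$ and $\lambda_j<n^{-10}$ changes the integral by $O(n^{-9})$. On what remains, $\bar m\hat g^2=2\log T_j+O(L)$. It follows that $\bar m\le Cn$, that $\nu=\hat g(1+O(n^{-1/2}))\ge\gamma$, and that
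$$d=d_j(\nu)+O(\sqrt n),\qquad\text{where}\quad d_j(\nu)=\frac{2(\nu-\Delta)\log T_j}{\nu^2}=O(n).$$
In particular, $\omega\le e^{-cL^2}$ unless $|k\Delta-d_j(\nu)|\le L\sqrt n$.

The integrand is now polynomially bounded. We may therefore pass to the Poisson chain under each $\mathbb P_\nu$, by Lemma 5, and replace $K_j$ with $\lambda_j$, by (T2). Summing (22) over $j$ gives
$$\sum_{j\in\mathcal J}\mathbb E[\lambda_{j+1};E]\le o(1)+C\sqrt n\int_\gamma^L\Psi(\nu)\,d\nu,$$
where, in the Poisson chain,
$$\Psi(\nu)=\sum_{j\in\mathcal J}r_j\,\mathbb E_\nu\big[\lambda_j;\ K_j\ge1,\ \lambda_j\le n^3,\ |\Delta\lambda_j-d_j(\nu)|\le CL\sqrt n\big].$$

For every $\nu\in[\gamma,L]$, inequalities (17) and (18) with $h=3L$ give $\Psi(\nu)\le CLn\chi$.

If $|\nu-\Delta|\ge L^4/\sqrt n$, then $|d_j(\nu)|\ge2|\nu-\Delta|n/L^2\ge2L^2\sqrt n$. The event in $\Psi$ then confines $\log\lambda_j$ to a deterministic subinterval of $(3\log L,3L]$ of length at most $CL^3/(\sqrt n\,|\nu-\Delta|)$. By (18),
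$$\Psi(\nu)\le\frac{CL^3n\chi}{\sqrt n\,|\nu-\Delta|}+n^{-20}.$$

Integrating these two bounds gives
$$\sqrt n\int_\gamma^L\Psi(\nu)\,d\nu\le CL^5n\chi=o(n/L).$$
This proves (21) and completes the proof of Proposition 3. ∎
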